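# Learning a Flow-based Generative Model from Limited Samples of an Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which high-dimensional distributions an autoencoder flow learns from a dimension-independent number $n$ of samples, and what it generates when it fails. The denoiser has a skip connection, a bottleneck of width $K$ and an unrestricted latent network. The target is any bounded distribution, and errors are measured in Wasserstein distance per coordinate. For $1\ll K\ll n$, the generated density is an explicit mixture of isotropic Gaussians. In high dimension, its error is at most $\sqrt2$ times that of the best $M$-component mixture, plus $O(\sqrt{M/K}+\sqrt{K/n})$. Conversely, a Bayesian learner who knows the target up to a rotation cannot outperform finite mixtures with boundedly many samples. The flow is therefore within a factor $\sqrt2$ of Bayes-optimal on every target, and no algorithm has a better factor. Finally, for $K=\kappa n$ the model copies a fraction $\kappa$ of the training set, starting with the samples least explained by the principal directions.

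---

A flow-based generative model whose denoiser exactly minimizes the empirical risk over all functions reproduces its training set. Cui, Krzakala, Vanden-Eijnden and Zdeborová [1] exhibited a solvable model with the opposite behaviour. By a statistical physics computation, they found that an autoencoder with one hidden unit and a skip connection learns a balanced mixture of two Gaussians from $n=\Theta(1)$ samples as the dimension $d$ diverges. The cluster means converge at the Bayes-optimal rate. They attribute this to the network being close to the true velocity field and too rigid to overfit, and they leave richer architectures open.

Their example raises three general questions. Which distributions can be learnt from so few samples? What does the model generate when it is not matched to the target? What prevents memorization? We answer all three for arbitrary targets and for autoencoders of unlimited depth.

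**Main contributions.**

- We reduce the training loss, for every dataset, to an explicit concave function of the projector onto the weights (Theorem II.2).
- We characterize the generated density. For $1\ll K\ll n$ it is a Gaussian mixture, whatever the target (Theorem III.1). For $K\propto n$ it splits into $K$ copied samples and $n-K$ Gaussian clusters (Theorem III.2).
- We prove a dimension-free oracle inequality against all mixtures of isotropic Gaussians (Theorem IV.1). Its constant and its rate are optimal.
- We show that three properties are equivalent: the target can be learnt in unknown orientation from boundedly many samples by some algorithm; it is approximable by finite isotropic Gaussian mixtures; the flow learns it. A sequence of widths learns all such targets exactly when $K\to\infty$ and $K/n\to0$ (Corollary IV.3).

### Related works

**Solvable generative models.** Aranguri and Insulla [2] extend the computation of [1] to two imbalanced clusters. Cui, Pehlevan and Lu [3] describe the density generated by a finite-width autoencoder trained online on Gaussian mixtures with $n\propto d$, and find it isotropic outside the span of the weights. Latourelle-Vigeant et al. [4] prove that lazily trained kernel models generate Gaussians when $n\propto d$, for targets satisfying a log-Sobolev inequality. Here the features are learnt, the target is arbitrary, and the outcome is compared with all other learners.

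**Sample complexity bounds.** Guarantees for network-parametrized models use smoothness or low intrinsic dimension [5–7]. Our architecture resembles the encoder–decoder of [6]. Wang et al. [8] relate the denoising loss to subspace clustering for low-rank mixtures. Agnostic learning of Gaussian mixtures in total variation needs a number of samples growing with $d$ [9]. To our knowledge, no earlier result characterizes learnability at bounded $n$ or compares a trained flow with the Bayes risk on every target.

**Memorization.** Buchanan et al. [10] compare the losses of a generalizing and a partially memorizing denoiser on Gaussian mixtures, and hypothesize that this comparison predicts the trained model. Using random features, George and Macris [11] study rank constraints, and Nicoletti et al. [12] find that high-variance classes are memorized first. In our model, partial memorization and its order are proved for the global minimizer.

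**Symmetry.** Proposition II.1 applies the observation of Kamb and Ganguli [13] that the best equivariant score is the score of the symmetrized dataset. Lower bounds from rotation invariance go back to Ng [14]. We were guided by the Dovbysh–Sudakov theorem [15], which splits an exchangeable Gram matrix into a shared part and a diagonal part. The factor $2$ in squared error and the conditions on $K$ have analogues for nearest-neighbour rules [16, 17].

## I. Setting

We use the normalized product $\langle x,y\rangle=x^\top y/d$ and its norm $\|x\|$, so that a standard Gaussian vector has $\mathbb E\|z\|^2=1$. The distance $\mathcal W$ is the 2-Wasserstein distance for this norm, which is the normalization used in [1]. The projectors onto a subspace $U$ and its complement are $P_U$ and $P_U^\perp$. We write $\operatorname{avg}$ for $\frac1n\sum_{\mu=1}^n$.

**Sampling with a denoiser.** Fix $\alpha,\beta\in C^2([0,1])$ with $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=0$. Assume that $\alpha>0$ on $[0,1)$ and $\inf_{t>0}\beta(t)/t>0$. The linear and trigonometric schedules qualify. A denoiser $f$ defines the flow
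$$\dot X_t=\Big(\dot\beta-\frac{\dot\alpha}{\alpha}\beta\Big)f(X_t,t)+\frac{\dot\alpha}{\alpha}X_t,\qquad X_0\sim\mathcal N(0,I_d).\tag{1}$$
The *exact denoiser* of a compactly supported law $\nu$ is $\mathbb E[x_1\mid\alpha x_0+\beta x_1=x]$, where $x_1\sim\nu$ and $x_0\sim\mathcal N(0,I_d)$ are independent. For this choice, $X_t$ has the law of $\alpha x_0+\beta x_1$ for all $t<1$ [18]. The generated density $\hat\rho$ is the limit of the law of $X_t$ as $t\to1$.

**Data model.** The target $\rho$ is any probability measure on the ball $\{\|x\|\le R\}$. Every distribution of images with bounded pixels is allowed. The samples $x^1,\dots,x^n$ are independent, with empirical measure $\rho_n$. The eigenvalues of $\Sigma=\mathbb E[xx^\top]/d$ are $\lambda_1\ge\lambda_2\ge\cdots$, and they sum to at most $R^2$. Constants $C,c_0>0$ depend only on $R$ and the schedule.

**Network architecture.** For $1\le K\le d/4$, we consider
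$$f(x,t)=c\big(w^\top x,\|x\|,t\big)\,x+w\,g\big(w^\top x,\|x\|,t\big).\tag{2}$$
Here $w\in\mathbb R^{d\times K}$ has rank $K$. The skip strength $c$ and the latent map $g$ are arbitrary measurable functions, which models inner layers of unlimited depth and width. At a fixed time, (2) contains the autoencoders of [1, 3].

**Training.** The risk is
$$\hat{\mathcal R}[f]=\operatorname{avg}\int_0^1\mathbb E_{x_0}\big\|f(\alpha x_0+\beta x^\mu,t)-x^\mu\big\|^2dt.\tag{3}$$
Unlike [1], we average over the noise and share $w$ across times, as is done in practice.

The minimum of (3) over $c,g$ depends only on the column space $U$ of $w$. We call it $L(U)$ and always take $c,g$ optimal. For $\theta\in(0,1]$, we say that $U$ is **$\theta$-optimal** if $L(U)\le L(U')$ for every $K$-dimensional $U'$ with $\|P_U-P_{U'}\|_{\rm op}\le\theta$. The case $\theta=1$ is global optimality, and small $\theta$ allows local minima. The trained subspace is any measurable choice of a $\theta$-optimal $U$. We set
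$$\epsilon_d=\theta^{-2}\sqrt{K/d}.$$

**Asymptotic limit.** Our bounds hold at finite $n$ and $d$. As in [1], the main regime of interest sends $d\to\infty$ first, with $\theta$ fixed, so that $\epsilon_d\to0$.

## II. Learning

Let $G_U$ be the group of orthogonal maps that fix $U$ pointwise. Let $S_U\nu$ be the law of $Qx$, where $x\sim\nu$ and $Q$ is uniform on $G_U$. This operation keeps $P_Ux$ and points the residual $P_U^\perp x$ in a random direction.

**Proposition II.1. (Optimal latent network)** *For fixed $U$, the minimizer of (3) is unique almost everywhere and equals the exact denoiser of $S_U\rho_n$. Its flow generates $\hat\rho=S_U\rho_n$. If $K\ge n$ and $U$ is globally optimal, then $\hat\rho=\rho_n$.*

The latent network thus memorizes everything it sees. Any generalization must come from the non-convex choice of $U$, which the next result makes explicit.

**Theorem II.2. (Sharp characterization of the loss)** *Define*
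$$\psi(a)=\int_0^1\frac{\alpha^2a}{\alpha^2+\beta^2a}\,dt,\qquad\Psi(U)=\operatorname{avg}\psi\big(\|P_U^\perp x^\mu\|^2\big).$$
*For every dataset in the ball and every $U$ of dimension $K$,*
$$|L(U)-\Psi(U)|\le C\sqrt{K/d}.$$

Differentiating under the integral gives
$$\psi(0)=0,\qquad c_0\le\psi'\le1\ \text{ on }[0,R^2],\qquad\psi''\le-2c_0\ \text{ on }(0,R^2].\tag{4}$$
Training is therefore a principal component analysis with a strictly concave cost. The lower bound on $\psi'$ forces the weights to capture directions shared by many samples. Strict concavity makes it preferable to spend any remaining width on fitting a few samples completely. The first effect is present at local minima too.

**Corollary II.3. (No shared direction is missed)** *If $U$ is $\theta$-optimal and $\dim V\le k\le K$, then*
$$\operatorname{avg}\|(P_{U+V}-P_U)x^\mu\|^2\le C\,(k/K+\epsilon_d).$$

These three statements are proved in Appendix A.

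## III. Generative process

For a subspace $H$ and a law $\nu$, define the Gaussian mixture
$$\Gamma_H\nu=\int\mathcal N\big(P_Hx,\ \|P_H^\perp x\|^2I_d\big)\,\nu(dx).$$
Let $H_k$ be the span of the top $k$ eigenvectors of $\Sigma$.

**Theorem III.1. (Gaussian mixture universality)** *For every target, every $\theta$-optimal $U$ and $0\le k\le K$,*
$$\mathbb E\,\mathcal W^2(\hat\rho,\Gamma_{H_k}\rho)\le C\Big(\frac kK+\sum_{i=k+1}^{k+K}\lambda_i+\sqrt{\frac Kn}+n^{-\frac2{k+5}}+\epsilon_d\Big).$$

Every sequence of targets has a subsequence along which each $\lambda_i$ converges, and the limits are summable. Along it, the bound vanishes if we send $d\to\infty$, then $n\to\infty$ with $1\ll K\ll n$, and then $k\to\infty$. The model reproduces the joint law of the principal components and the residual norm, including the weights of the modes. It replaces everything else by isotropic noise.

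We next let the width be proportional to $n$. Fix a deterministic subspace $H$, and set
$$a_\mu=\|P_H^\perp x^\mu\|^2,\qquad\eta=\frac{\dim H}{n}+n\,\mathbb E\langle P_H^\perp x,P_H^\perp x'\rangle^2,$$
where $x,x'\sim\rho$ are independent.

**Theorem III.2. (Partial memorization)** *Let $\dim H\le K\le n\le d$, and let $U$ be globally optimal. There is a data-dependent set $I$ of $K$ indices such that*
$$\nu_I=\frac1n\sum_{\mu\in I}\delta_{x^\mu}+\frac1n\sum_{\mu\notin I}\mathcal N(P_Hx^\mu,a_\mu I_d)$$
*satisfies*
$$\mathbb E\,\mathcal W^2(\hat\rho,\nu_I)+\frac1n\,\mathbb E\Big[\max_{|I'|=K}\sum_{\mu\in I'}a_\mu-\sum_{\mu\in I}a_\mu\Big]\le C\big(\eta^{1/8}+(K/d)^{1/4}\big).$$

Up to this error, memorization is all-or-nothing for each sample, and the copied samples are those with the largest residuals.

Smallness of $\eta$ requires no structure. If $H$ is spanned by the eigenvectors with $\lambda_i>1/n$, then
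$$\eta=\sum_i\lambda_i\min\{n\lambda_i,(n\lambda_i)^{-1}\}.$$
The sum of this expression over $n=1,2,4,\dots$ is at most $4R^2$. For every target, $\eta\le\varepsilon$ therefore holds at all but $4R^2/\varepsilon$ dyadic sample sizes. Since $\dim H\le\eta n$, the theorem then covers all widths between $\varepsilon n$ and $n$.

**Corollary III.3. (Error on Gaussian mixtures)** *Let $\rho$ be $\sum_{j\le M}p_j\mathcal N(m_j,\sigma^2I_d)$ conditioned on the ball, with $M,p,\sigma$ fixed and $\|m_j\|^2+\sigma^2\le R^2/2$. Let $U$ be globally optimal, with $K\ge\dim\operatorname{span}(m_j)$. If $n\to\infty$, $n/d\to0$ and $K/n\to\kappa\in[0,\infty]$, then*
$$\mathcal W^2(\hat\rho,\rho)\to2\sigma^2\min(\kappa,1)\quad\text{in probability.}$$

The conditioning removes an exponentially small mass. The corollary covers the mixture of [1] with any imbalance and any $K\ge1$. Proofs for this section are in Appendix B.

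## IV. Bayes-optimal baseline

Let $\Delta_M(\rho)$ be the infimum of $\mathcal W(\rho,\nu)$ over all mixtures $\nu=\sum_{j\le M}p_j\mathcal N(m_j,s_j^2I_d)$. The weights, means and scales $s_j\ge0$ are unrestricted.

**Theorem IV.1. (Oracle inequality)** *For every target, every $\theta$-optimal $U$ and every $M\ge1$,*
$$\big(\mathbb E\,\mathcal W^2(\hat\rho,\rho)\big)^{1/2}\le\sqrt2\,\Delta_M(\rho)+C\Big(\sqrt{\frac MK}+\sqrt{\frac Kn}+\sqrt{\epsilon_d}\Big).$$

For $K\asymp\sqrt{Mn}$ and $d\to\infty$, the remainder is $O((M/n)^{1/4})$. The proof is in Appendix C.

To see that Gaussian mixtures are the right benchmark, we extend the baseline of [1] to general targets. An oracle knows $\rho$ completely. It receives $\ell$ samples from the rotated law $O_\#\rho$, where $O$ is an unknown uniformly distributed orthogonal matrix. Its Bayes risk is
$$B_\ell(\rho)^2=\inf_{\mathcal A}\ \mathbb E\,\mathcal W^2\big(\mathcal A(Ox^1,\dots,Ox^\ell),\,O_\#\rho\big).$$
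The infimum is over all procedures, possibly randomized, that return a probability measure.

An algorithm that commutes with rotations in law has the same error in every orientation. Its root mean squared error on $\rho$ itself is thus at least $B_\ell(\rho)$. Fully connected networks trained by gradient descent from an isotropic initialization are the standard example [14].

**Theorem IV.2. (No learner outperforms mixtures)** *For $\ell<d$, $\varepsilon>0$ and $M\ge(1+2R/\varepsilon)^{\ell+1}$,*
$$\Delta_M(\rho)\le B_\ell(\rho)+\varepsilon+R\sqrt{2(\ell+1)/d}.$$

Now take any sequence of targets indexed by $d$, and widths $K=K_n$. Define
$$\Delta=\lim_{M\to\infty}\limsup_{d\to\infty}\Delta_M,\qquad B=\lim_{\ell\to\infty}\limsup_{d\to\infty}B_\ell,$$
$$\mathcal E=\limsup_{n\to\infty}\limsup_{d\to\infty}\big(\mathbb E\,\mathcal W^2(\hat\rho,\rho)\big)^{1/2}.$$
The equality $B=0$ means that the oracle reaches any accuracy with a dimension-independent number of samples. The equality $\mathcal E=0$ means that the flow does.

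**Corollary IV.3. (Learnability from boundedly many samples)** *If $K_n\to\infty$ and $K_n/n\to0$, then for every sequence of targets*
$$\Delta\le B\le\sqrt2\,\Delta,\qquad\Delta\le\mathcal E\le\sqrt2\,\Delta\le\sqrt2\,B.$$
*In particular,*
$$B=0\iff\Delta=0\iff\mathcal E=0.$$
*If either condition on $K_n$ fails, there are targets with $B=0$ on which global minimizers have $\mathcal E>0$.*

For instance, take the uniform law on $\{\pm1\}^d$. The flow generates approximately $\mathcal N(0,I_d)$ and has $\mathcal E^2=2-2\sqrt{2/\pi}\approx0.404$. Even the oracle has $B^2\ge1-2/\pi\approx0.363$.

Our comparison with the oracle loses a factor $\sqrt2$ and uses a number of samples exponential in $\ell$. Neither loss can be avoided by an algorithm that is not told $\rho$.

**Proposition IV.4. (Optimality)** *Let $R=1$, and let $\mathcal A$ be the output of any algorithm using $n$ samples.*

1. *For $0\le\gamma<\sqrt2$ and fixed $n$,*
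$$\liminf_{d\to\infty}\ \sup_\rho\,\big[\mathbb E\,\mathcal W(\mathcal A,\rho)-\gamma\Delta_1(\rho)\big]\ge(\sqrt2-\gamma)/2.$$
*The same holds with any $B_\ell$ in place of $\Delta_1$.*
2. *If $2\le M\le\min(n,d)$, some target with $\Delta_M=0$ has $\mathbb E\,\mathcal W^2(\mathcal A,\rho)\ge c_0\sqrt{M/n}$.*
3. *Let $3\le\ell\le d$ and $N=\lfloor e^{\ell/8}\rfloor$. If $n\le\sqrt N$, some target with $B_\ell\le\ell/\sqrt N$ has $\mathbb E\,\mathcal W(\mathcal A,\rho)\ge1/4$.*

The last three statements and the example are proved in Appendix D.

## Conclusion

The phenomenon found in [1] requires neither a target matched to the network nor a rigid nonlinearity. A skip connection and a bottleneck of width $1\ll K\ll n$ suffice to learn everything that can be learnt in unknown orientation from boundedly many samples. These targets are exactly those approximable by finite isotropic Gaussian mixtures. Memorization is governed by the ratio $K/n$.

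Our results concern minimizers with an ideal latent network, and we have not analyzed gradient descent. The normalized distance does not detect errors of order one in a few coordinates. Finally, convolutional architectures exploit a preferred basis, so on a fixed target they escape Theorem IV.2. Identifying what they learn at bounded $n$ is a natural next question.

## Appendix A: Proofs for Section II

### 1. Proof of Proposition II.1

Every network (2) satisfies $f(Qx,t)=Qf(x,t)$ for $Q\in G_U$. Since $Qx_0$ is standard Gaussian, (3) is unchanged when $\rho_n$ is replaced by $S_U\rho_n$. Among all functions, the latter risk is minimized by the exact denoiser $f_U$ of $S_U\rho_n$. This minimizer is unique almost everywhere, because the noisy input has a positive density for $t<1$. We use its continuous version.

It remains to see that $f_U$ has the form (2). It commutes with $G_U$, so $P_U^\perp f_U(x,t)$ is fixed by every $Q\in G_U$ that fixes $x$. This vector is therefore a multiple of $P_U^\perp x$. Both the multiplier and $P_Uf_U(x,t)$ depend only on $t$ and on the orbit of $x$, which is determined by $(w^\top x,\|x\|)$. This gives (2).

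The posterior mean is bounded and depends continuously on $U$. Hence $L$ is continuous and global minimizers exist.

If $K\ge n$, some subspace contains all the samples, and its network is the exact denoiser of $\rho_n$. This is the unique minimizer of (3) among all functions, so every global minimizer coincides with it. ∎

### 2. Proof of Theorem II.2

Fix $t\in(0,1)$, and put $s=\alpha/\beta$ and $D=d-K\ge3$. The input is equivalent to $x_1+sx_0$. Let $L_t$ be the Bayes risk of estimating $x_1\sim S_U\rho_n$ from it, so that $L=\int_0^1L_t\,dt$. The integrand of $\psi$ is $\psi_t(a)=as^2/(a+s^2)$.

In this proof, $|\cdot|$ is the unnormalized Euclidean norm. For a given sample, write $a=\|P_U^\perp x^\mu\|^2$ and $r^2=ad$. Let $y$ be the component of the observation in $U^\perp$.

*Upper bound.* Estimate the component in $U$ by its observation, at cost $Ks^2$. In $U^\perp$, use the James–Stein estimator $(1-(D-2)s^2/|y|^2)y$. By its risk formula [19] and Jensen's inequality, its cost is
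$$Ds^2-(D-2)^2s^4\,\mathbb E|y|^{-2}\le Ds^2-\frac{(D-2)^2s^4}{Ds^2+r^2}\le\frac{Ds^2r^2}{Ds^2+r^2}+4s^2.$$
Since $D\le d$, the last fraction is at most $d\,\psi_t(a)$. The zero estimator has normalized risk at most $R^2$. Therefore
$$L_t\le\operatorname{avg}\psi_t(a)+\min\{R^2,(K+4)s^2/d\}.$$
Because $s\le C/t$, the last term integrates to at most $C\sqrt{K/d}$.

*Lower bound.* Reveal the index $\mu$, which can only lower the risk. The case $r=0$ is trivial. Otherwise the unknown vector is uniform on the sphere of radius $r$ in $U^\perp$.

Let $Z(\omega)=\mathbb Ee^{\omega u_1}$, with $u$ uniform on the Euclidean unit sphere of $\mathbb R^D$, and let $A=Z'/Z$. The posterior mean is $rA(\omega)y/|y|$, where $\omega=r|y|/s^2$. The normalized risk is thus $a(1-q)$, with $q=\mathbb EA(\omega)^2$.

The function $v\mapsto\mathbb Ee^{v^\top u}$ equals its own Laplacian, so $Z''+(D-1)Z'/\omega=Z$. Since $\log Z$ is convex,
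$$0\le A'=1-A^2-(D-1)A/\omega.$$
Hence $(D-1)^2A^2/(1-A^2)^2\le\omega^2$. The map $q\mapsto q/(1-q)^2$ is convex on $[0,1)$. Setting $b=r^2/(Ds^2)$, Jensen's inequality gives
$$(D-1)^2\frac{q}{(1-q)^2}\le\mathbb E\,\omega^2=D^2b(1+b).$$
Put $b'=q/(1-q)$ and $\gamma=D^2/(D-1)^2\ge1$. The last inequality reads $b'(1+b')\le\gamma b(1+b)$, which implies $b'\le\gamma b$. Consequently
$$a(1-q)\ge\frac{a}{1+\gamma b}\ge\frac{(D-1)^2}{Dd}\,\psi_t(a)\ge\psi_t(a)-R^2\,\frac{K+2}{d}.$$
Average over $\mu$ and integrate over $t$. ∎

### 3. Proof of Corollary II.3

Let $F$ be the orthogonal complement of $U$ in $U+V$, with orthonormal basis $v_1,\dots,v_j$, where $j\le k$. Diagonalize the empirical second moment on $U$, and let $u_1,\dots,u_j$ be its lowest eigenvectors. Their span $U_0$ satisfies
$$\operatorname{avg}\|P_{U_0}x^\mu\|^2\le kR^2/K.$$

Form $U_\pm$ from $U$ by replacing each $u_i$ with $\sqrt{1-\theta^2}\,u_i\pm\theta v_i$. Then $\|P_{U_\pm}-P_U\|_{\rm op}\le\theta$ and
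$$\tfrac12(P_{U_+}+P_{U_-})=P_U+\theta^2(P_F-P_{U_0}).$$
Squared residual norms are affine in the projector. Bounding $\psi$ by its tangent and using (4), we obtain
$$\tfrac12\big(\Psi(U_+)+\Psi(U_-)\big)-\Psi(U)\le\theta^2\Big(\frac{kR^2}K-c_0\operatorname{avg}\|P_Fx^\mu\|^2\Big).$$
By $\theta$-optimality and Theorem II.2, the left side is at least $-C\sqrt{K/d}$. ∎

## Appendix B: Proofs for Section III

### 1. Transport estimates

We use throughout that $\mathcal W^2$ is jointly convex under mixtures, and that
$$\mathcal W^2\big(\mathcal N(h,s^2I_d),\mathcal N(h',s'^2I_d)\big)=\|h-h'\|^2+(s-s')^2.$$
For a subspace $E$, the map $\phi_E(x)=(P_Ex,\|P_E^\perp x\|)$ sends the ball into a Euclidean ball of radius $R$ and dimension $\dim E+1$. The Gaussian formula gives
$$\mathcal W(\Gamma_E\delta_x,\Gamma_E\delta_y)=\|\phi_E(x)-\phi_E(y)\|\le\|x-y\|,\tag{5}$$
$$\mathcal W^2(\Gamma_{E'}\delta_x,\Gamma_E\delta_x)\le2\|(P_E-P_{E'})x\|^2\qquad(E'\subset E).\tag{6}$$

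Let $\dim E=k<d$, let $z$ be standard Gaussian, and put $u=P_E^\perp z/\|P_E^\perp z\|$. Then
$$\mathbb E\|z-u\|^2\le\frac kd+\mathbb E\big(\|P_E^\perp z\|^2-1\big)^2\le\frac{2(k+1)}d.$$
Hence every $\nu$ supported in the ball satisfies
$$\mathcal W^2(S_E\nu,\Gamma_E\nu)\le2R^2(k+1)/d.\tag{7}$$
Combining (6), (7), Proposition II.1 and Corollary II.3, we find that for $\dim V\le k\le K$,
$$\mathcal W^2(\hat\rho,\Gamma_{U+V}\rho_n)\le C(k/K+\epsilon_d).\tag{8}$$

Finally, let $\hat p$ be the empirical frequencies of $n$ draws from a law $p$ on $N$ labels. Cauchy–Schwarz gives $\mathbb E\,\mathrm{TV}(p,\hat p)\le\frac12\sqrt{N/n}$. For laws $\nu_j$ supported in a common ball of radius $R$, it follows that
$$\mathbb E\,\mathcal W^2\Big(\sum_jp_j\nu_j,\sum_j\hat p_j\nu_j\Big)\le2R^2\sqrt{N/n}.\tag{9}$$

### 2. Proof of Theorem III.1

Let $H=H_k$ and $E=U+H$. By (8), we may replace $\hat\rho$ with $\Gamma_E\rho_n$.

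The complement $F$ of $H$ in $E$ has dimension at most $K$. If $\hat\Sigma$ is the empirical version of $\Sigma$, then
$$\operatorname{avg}\|P_Fx^\mu\|^2=\operatorname{tr}(P_F\hat\Sigma)\le\sum_{i=k+1}^{k+K}\lambda_i+\sqrt K\,\|\hat\Sigma-\Sigma\|_{\rm F}.$$
Moreover $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm F}^2\le R^4/n$. By (6), we may therefore replace $\Gamma_E\rho_n$ with $\Gamma_H\rho_n$.

By (5), $\mathcal W(\Gamma_H\rho_n,\Gamma_H\rho)$ is at most the distance between the images of $\rho_n$ and $\rho$ under $\phi_H$. Round these images to an $\varepsilon$-net of size $N\le(1+2R/\varepsilon)^{k+1}$. By (9), the expected squared distance is at most $C(\varepsilon^2+\sqrt{N/n})$.

Take $\varepsilon=3Rn^{-1/(k+5)}$. If $\varepsilon\le R$, then $N\le n^{(k+1)/(k+5)}$, and the bound is $Cn^{-2/(k+5)}$. If $\varepsilon>R$, the trivial bound $4R^2$ is already of this order. ∎

### 3. Proof of Theorem III.2

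We may assume $\eta\le1$, since the left side is bounded.

*Step 1: the residuals are nearly orthogonal.* Let $r^\mu=P_H^\perp x^\mu$, with Gram matrix $G$, and let $G_0=\operatorname{diag}(a_\mu)$. Since $n\le d$, polar decomposition gives orthonormal vectors $q_1,\dots,q_n$ with $r^\mu=\sum_\nu(G^{1/2})_{\mu\nu}q_\nu$.

For positive semidefinite matrices, the Powers–Størmer inequality [20] bounds $\|G^{1/2}-G_0^{1/2}\|_{\rm F}^2$ by the trace norm of $G-G_0$. Thus
$$\xi^2:=\operatorname{avg}\|r^\mu-\sqrt{a_\mu}\,q_\mu\|^2\le\frac{\|G-G_0\|_{\rm F}}{\sqrt n},\qquad\mathbb E\,\xi^2\le\sqrt\eta.$$
Set $\zeta=\xi+\dim H/n+\sqrt{K/d}$. Then $\zeta\le C$ and $\mathbb E\sqrt\zeta\le C(\eta^{1/8}+(K/d)^{1/4})$. It suffices to bound both quantities in the theorem by $C\sqrt\zeta$.

*Step 2: comparison of losses.* Let $E=U+H$, and let $F$ be the complement of $H$ in $E$. Define
$$p_\mu=\|P_Fq_\mu\|^2,\qquad b_\mu=\|P_E^\perp x^\mu\|^2=\|P_F^\perp r^\mu\|^2.$$
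Then $p_\mu\in[0,1]$ and $\sum_\mu p_\mu\le\dim F\le K$. Step 1 gives
$$\operatorname{avg}|b_\mu-(1-p_\mu)a_\mu|\le2R\xi.\tag{10}$$
By (4), $\psi((1-p)a)\ge(1-p)\psi(a)+c_0p(1-p)a^2$. Also $\|P_U^\perp x^\mu\|^2=b_\mu+\|(P_E-P_U)x^\mu\|^2$. Hence
$$\Psi(U)\ge\operatorname{avg}\Big[(1-p_\mu)\psi(a_\mu)+c_0p_\mu(1-p_\mu)a_\mu^2+c_0\|(P_E-P_U)x^\mu\|^2\Big]-2R\xi.$$

Let $T=\frac1n\max_{|I'|=K}\sum_{\mu\in I'}\psi(a_\mu)$. Choose a $K$-dimensional subspace $U'$ containing $H$ and the $K-\dim H$ samples with the largest $a_\mu$. It satisfies
$$\Psi(U')\le\operatorname{avg}\psi(a_\mu)-T+R^2\dim H/n.$$
Global optimality and Theorem II.2 now yield
$$\big[T-\operatorname{avg}p_\mu\psi(a_\mu)\big]+\operatorname{avg}p_\mu(1-p_\mu)a_\mu^2+\operatorname{avg}\|(P_E-P_U)x^\mu\|^2\le C\zeta.\tag{11}$$
All three terms are nonnegative. For the first, this follows from the constraints on $p$.

*Step 3: rounding.* Choose $p'\in[0,1]^n$ with $p'\ge p$ and $\sum_\mu p'_\mu=K$. Since $\operatorname{avg}p'_\mu\psi(a_\mu)\le T$, (4) and (11) give $\operatorname{avg}(p'_\mu-p_\mu)a_\mu\le C\zeta$.

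The vector $p'$ is a convex combination of indicators of $K$-element sets. For a random set $I$ with these marginals,
$$\mathbb E_I|\mathbf 1_I(\mu)-p_\mu|\le2p_\mu(1-p_\mu)+(p'_\mu-p_\mu).$$
By Cauchy–Schwarz and (11), $\operatorname{avg}p_\mu(1-p_\mu)a_\mu\le C\sqrt\zeta$. Some $K$-element set $I$ therefore satisfies
$$\operatorname{avg}a_\mu|\mathbf 1_I(\mu)-p_\mu|\le C\sqrt\zeta.\tag{12}$$

*Step 4: transport.* For $\mu\in I$, we have $\mathcal W^2(\Gamma_E\delta_{x^\mu},\delta_{x^\mu})=2b_\mu$. For $\mu\notin I$, (6) gives $\mathcal W^2(\Gamma_E\delta_{x^\mu},\Gamma_H\delta_{x^\mu})\le2(a_\mu-b_\mu)$. By (10) and (12),
$$\mathcal W^2(\Gamma_E\rho_n,\nu_I)\le C\sqrt\zeta.$$
By (6), (7) and (11), $\mathcal W^2(\hat\rho,\Gamma_E\rho_n)\le C\zeta$. This bounds the first quantity.

Finally, (11) and (12) give $T-\frac1n\sum_{\mu\in I}\psi(a_\mu)\le C\sqrt\zeta$. Let $I^\star$ index the $K$ largest $a_\mu$. Pair the elements of $I^\star\setminus I$ with those of $I\setminus I^\star$, and apply $\psi'\ge c_0$ to each pair. This bounds the second quantity. ∎

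### 4. Proof of Corollary III.3

Take $H=\operatorname{span}(m_j)$. The target is $G_H$-invariant, so $\eta\le M/n+nR^4/(d-M)\to0$. By Theorem III.2, or Proposition II.1 when $K\ge n$, we may replace $\hat\rho$ by $\nu_I$ with $|I|=\min(K,n)$.

The conditioning changes the target by $o(1)$ in $\mathcal W$, and changes the training set with probability $o(1)$. If $j(\mu)$ is the cluster of $x^\mu$, the label frequencies converge to $p$ and
$$\operatorname{avg}\big(|a_\mu-\sigma^2|+\|P_Hx^\mu-m_{j(\mu)}\|^2\big)\to0$$
in probability.

For the upper bound, couple each component of $\nu_I$ with its own cluster. Up to errors that vanish on average, an atom costs $2\sigma^2$ and a Gaussian component costs nothing.

For the lower bound, consider any coupling of $x\sim\rho$ with $\nu_I$, and put $r=P_H^\perp x$. When $x$ is matched to the atom $x^\mu$, the cost is at least
$$\|r\|^2+a_\mu-2\max_\nu|\langle r,P_H^\perp x^\nu\rangle|.$$
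Here $\|r\|^2\to\sigma^2$ in $L^1$. Given the data, the maximum has second moment at most $nR^4/(d-M)\to0$. The atoms thus contribute at least $2\sigma^2|I|/n-o(1)$. ∎

## Appendix C: Proof of Theorem IV.1

Both laws are supported in the ball, so we may assume $M\le K$. Fix an $M$-component mixture $\nu$.

*Step 1: orthogonalizing the error.* Couple $x\sim\rho$ optimally with $\nu$. Write the second variable as $m_J+s_Jz$, where $J\sim p$ and $z$ is standard Gaussian and independent of $J$.

Keep the joint law of $(x,J,z)$, and replace the parameters by the least-squares coefficients
$$m_j=\mathbb E[x\mid J=j],\qquad s_j=\mathbb E[\langle x,z\rangle\mid J=j].$$
In any class where $s_j<0$, change the signs of $z$ and $s_j$. Then $0\le s_j\le R$, and $e=x-m_J-s_Jz$ satisfies
$$\mathbb E[e\mid J]=0,\qquad\mathbb E[\langle e,z\rangle\mid J]=0,\qquad\mathbb E\|e\|^2\le\mathcal W^2(\rho,\nu).\tag{13}$$

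Extend the training samples to independent copies $(x^\mu,J^\mu,z^\mu,e^\mu)$. Let $E=U+\operatorname{span}(m_j)$. This subspace depends on the data and has dimension at most $2K<d$. By (8),
$$\mathcal W^2(\hat\rho,\Gamma_E\rho_n)\le C(M/K+\epsilon_d).\tag{14}$$

*Step 2: removing the noise captured by $E$.* Let $u^\mu$ be the unit vector along $P_E^\perp z^\mu$, or any unit vector of $E^\perp$ if this projection vanishes. Then
$$\|z^\mu-u^\mu\|^2=\|P_Ez^\mu\|^2+(\|P_E^\perp z^\mu\|-1)^2\le3\|P_Ez^\mu\|^2+2(\|z^\mu\|-1)^2.$$
The $d\times n$ matrix $Z$ with columns $z^\mu$ is standard Gaussian, so $\mathbb E\|Z\|_{\rm op}^2\le C(n+d)$ [21]. However $E$ depends on the data,
$$\operatorname{avg}\|P_Ez^\mu\|^2\le\frac{2K\|Z\|_{\rm op}^2}{nd}.$$
Also $\mathbb E(\|z\|-1)^2\le2/d$.

Let $\tilde\rho_n$ be the empirical measure of the points $\tilde x^\mu=m_{J^\mu}+s_{J^\mu}u^\mu+e^\mu$. By (5),
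$$\mathbb E\,\mathcal W^2(\Gamma_E\rho_n,\Gamma_E\tilde\rho_n)\le C(K/n+K/d).\tag{15}$$

*Step 3: the factor $2$.* Condition on the training variables, fix $\mu$, and put $j=J^\mu$. Since $m_j\in E$ and $u^\mu$ is a unit vector in $E^\perp$,
$$\Gamma_E\delta_{\tilde x^\mu}=\mathcal N\big(m_j+P_Ee^\mu,\ (s_j+\tau_\mu)^2I_d\big)\quad\text{with}\quad|\tau_\mu|\le\|P_E^\perp e^\mu\|.$$
Draw a fresh $(x,z,e)$ conditionally on $J=j$, and let $\rho^{(j)}$ be the law of this $x$. The vector
$$x'=m_j+P_Ee^\mu+(s_j+\tau_\mu)z$$
has the Gaussian law above, and $x-x'=e-P_Ee^\mu-\tau_\mu z$. By (13) and $\mathbb E[z\mid J]=0$, these three terms are orthogonal in $L^2$. Therefore
$$\mathcal W^2(\rho^{(j)},\Gamma_E\delta_{\tilde x^\mu})\le\mathbb E[\|e\|^2\mid J=j]+\|P_Ee^\mu\|^2+\tau_\mu^2\le\mathbb E[\|e\|^2\mid J=j]+\|e^\mu\|^2.$$
The right side no longer involves $E$. With $\rho'=\operatorname{avg}\rho^{(J^\mu)}$, convexity gives
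$$\mathbb E\,\mathcal W^2(\rho',\Gamma_E\tilde\rho_n)\le2\,\mathcal W^2(\rho,\nu).\tag{16}$$

*Step 4: the weights.* By (9),
$$\mathbb E\,\mathcal W^2(\rho,\rho')\le2R^2\sqrt{M/n}\le R^2(M/K+K/n).\tag{17}$$
Combine (14)–(17) by the triangle and Minkowski inequalities, and take the infimum over $\nu$. ∎

## Appendix D: Proofs of the lower bounds

### 1. Proof of Theorem IV.2

First let $\nu$ be any $G_V$-invariant law, with $\dim V\le\ell$. Projecting $\nu$ onto the ball preserves this invariance and does not increase its distance to $\rho$. After the projection, (7) bounds the distance between $\nu=S_V\nu$ and $\Gamma_V\nu$. By (5), rounding $\phi_V$ to an $\varepsilon$-net turns $\Gamma_V\nu$ into a mixture with at most $M$ components, at cost $\varepsilon$. Hence
$$\Delta_M(\rho)\le\mathcal W(\nu,\rho)+\varepsilon+R\sqrt{2(\ell+1)/d}.\tag{18}$$

Now let $V$ be the span of the observations $Ox^\mu$, and let $Q$ be uniform on $G_V$. We can write $Q=OQ_0O^{-1}$, where $Q_0$ is uniform on the group fixing $x^1,\dots,x^\ell$ and is independent of $O$ given these points.

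Given the $x^\mu$, the matrix $QO=OQ_0$ is again uniform. It also produces the same observations as $O$. For any output $\mathcal A$, it follows that
$$\mathbb E\,\mathcal W^2(\mathcal A,O_\#\rho)=\mathbb E\,\mathcal W^2(Q^{-1}_\#\mathcal A,O_\#\rho)\ge\mathbb E\,\mathcal W^2(S_V\mathcal A,O_\#\rho),$$
where the last step is convexity. Apply (18) to $S_V\mathcal A$ and $O_\#\rho$, and note that $\Delta_M$ is rotation invariant. ∎

### 2. Proof of Corollary IV.3

Theorem IV.1 gives $\mathcal E\le\sqrt2\Delta$. Its bound is the same for all rotations of $\rho$, and the oracle may run the flow, so $B\le\sqrt2\Delta$ as well. Theorem IV.2 gives $\Delta\le B$. Since $\hat\rho$ is $G_U$-invariant, (18) with $\ell=K_n$ gives $\Delta\le\mathcal E$.

Suppose that $K_n/n\to\kappa\in(0,\infty]$ along a subsequence. Apply Corollary III.3 to a single conditioned Gaussian, choosing $d\ge\max(n^2,4K_n)$ to nearly attain the inner upper limit. This target has $\Delta=B=0$ and $\mathcal E^2\ge2\sigma^2\min(\kappa,1)$.

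Suppose instead that $K_n=K$ along a subsequence. Rescaling if needed, take $R=1$, and let $\rho$ be uniform on $2K$ orthonormal vectors with span $H$. Again $\Delta=B=0$. If $\hat p_j$ are the empirical frequencies, every $U$ satisfies
$$\operatorname{avg}\|P_U^\perp x^\mu\|^2\ge1-K\max_j\hat p_j\longrightarrow\tfrac12.$$
A uniform unit vector of $U^\perp$ has expected squared projection at most $2K/(d-K)$ on $H$. The mean squared distance from a generated sample to $H$ is therefore at least $\frac12-o(1)$. Hence $\mathcal E^2\ge\frac12$. ∎

*The hypercube.* Here $\lambda_i=1/d$. Theorem III.1 with $k=0$ shows that $\hat\rho$ approaches $\mathcal N(0,I_d)$, whose squared distance to $\rho$ is $2-2\sqrt{2/\pi}$.

For the lower bound, use the notation of (13). We have $\mathbb E\|e\|^2=1-\sum_jp_j(\|m_j\|^2+s_j^2)$ and $s_j\le\mathbb E|z_1|=\sqrt{2/\pi}$. By Jensen's inequality, $\sum_jp_j\|m_j\|^2\le\mathbb E\|P_{\operatorname{span}(m_j)}x\|^2\le M/d$. Thus $B^2\ge\Delta^2\ge1-2/\pi$.

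### 3. Proof of Proposition IV.4

Let $\pi_0$ be uniform on the unit sphere of a $k$-dimensional subspace. Let $\pi_1$ be uniform on $N$ independent draws from $\pi_0$.

For $u\sim\pi_0$ and a unit vector $v$, the variable $\langle u,v\rangle$ is sub-Gaussian with variance proxy $1/k$. The expected maximum over $N$ such vectors is at most $\sqrt{2\ln N/k}$. For every realization of $\pi_1$, this gives $\mathcal W^2(\pi_0,\pi_1)\ge2-2\sqrt{2\ln N/k}$.

Averaged over $\pi_1$, a sample of size $n$ from $\pi_1$ can be coupled to a sample from $\pi_0$ so that the two agree unless an atom is repeated. The triangle inequality on the event of agreement yields
$$\mathbb E\,\mathcal W(\mathcal A,\pi_0)+\mathbb E\,\mathcal W(\mathcal A,\pi_1)\ge\Big(1-\frac{n^2}{2N}\Big)\Big(2-2\sqrt{\frac{2\ln N}k}\Big)^{1/2},\tag{19}$$
where in each term $\mathcal A$ is trained on the corresponding target.

*Part 1.* Take $k=N=d$, so that the right side of (19) tends to $\sqrt2$. We have $B_\ell(\pi_0)=0$, and $\Delta_1(\pi_0)\to0$ by (7). The choice $\delta_0$ shows that $\Delta_1(\pi_1)\le1$ and $B_\ell(\pi_1)\le1$. The two excess errors thus sum to at least $\sqrt2-\gamma-o(1)$.

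*Part 2.* Let $\rho$ put weights $p$ on $M$ orthonormal vectors. Assign the mass of $\mathcal A$ to the nearest atom, which gives an estimate $\hat p$. Any point is at squared distance at least $\frac12$ from each atom to which it is not assigned. Hence $\mathcal W^2(\mathcal A,\rho)\ge\frac12\mathrm{TV}(\hat p,p)$. For $2\le M\le n$, the minimax expected total variation error is at least a universal constant times $\sqrt{M/n}$ [22].

*Part 3.* Take $k=\ell$. The right side of (19) is at least $\frac12$, so the error is at least $\frac14$ on $\pi_0$ or on a set of realizations of $\pi_1$ of positive probability.

Almost surely, $\ell$ samples from $\pi_0$ span its subspace, so $B_\ell(\pi_0)=0$. Almost surely, the atoms of $\pi_1$ have distinct pairwise inner products, and any $\ell$ of them are linearly independent. If the oracle sees $\ell$ distinct atoms, it identifies them from their inner products and recovers $O$ on the whole subspace. Otherwise it returns $\delta_0$, at cost $1$. Therefore $B_\ell(\pi_1)^2\le\ell^2/(2N)$. ∎
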